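# Minimax risk for ill-posed inverse problems with an unknown operator in a convex class

Claude

*Autonomous unpublished manuscript*

**Abstract**

A function $\varphi$ solves $r=T\varphi$, and $r$ and $T$ are learned from two independent samples of sizes $n$ and $m$. Each sample is Gaussian, or i.i.d. with a law that is affine in the parameter. The operator ranges over an arbitrary convex class that satisfies a two-sided link condition, both in the norm of the loss and in the norm of the smoothness constraint. We prove that, up to constants and for all $n$ and $m$, the minimax risk is the sum of two terms. One is the risk when $T$ is known. The other is the risk of estimating $Tg$, in the norm given by the link, for the least favourable *known* smooth function $g$. The cost of an unknown operator is thus that of a linear estimation problem, whether or not the eigenfunctions are known. The result extends to certain nonconvex classes that admit a crude pilot estimator. Two applications give sharp rates: structured operators observed in Gaussian noise, and density estimation on the circle under ordinary smooth measurement error whose law varies smoothly with the true value.

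**Keywords:** Inverse problem, Unknown operator, Hilbert scale, Minimax risk, Nonclassical measurement error, Validation sample

**JEL classifications:** Primary C14; secondary C13

## 1 Introduction

Consider the equation
$$r=T\varphi, \tag{1.1}$$
where the linear operator $T$ has no continuous inverse and must itself be estimated. Measurement error is a leading example. There $\varphi$ is the density of a latent variable, $r$ is the density of its measurement, and an auxiliary sample carries information on the mechanism $T$. One would like to know how much accuracy is lost by estimating $T$, and how this loss depends on what is known about $T$ beforehand.

Johannes, Van Bellegem and Vanhems (2009), hereafter JVV, formulate such problems in a Hilbert scale and derive upper bounds in two situations. If the eigenfunctions of $T$ are known, it is enough to estimate each eigenvalue. If they are not, the bounds involve the error of the estimated operator in operator norm.

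The two situations have different minimax rates. Suppose that $\varphi$ has $p$ derivatives, that $T$ smooths $a$ times, and that the auxiliary sample has size $m$. In dimension one, that sample contributes $m^{-p/a}+m^{-1}$ to the squared error when the eigenfunctions are known (Neumann, 1997; Johannes, 2009). It contributes $m^{-2p/(2p+2a+1)}$ when only mapping properties are known (Efromovich and Koltchinskii, 2001; Hoffmann and Reiß, 2008). Many models lie in between. For instance, as soon as the law of a measurement error depends on the true value, the Fourier basis no longer diagonalizes $T$, although much structure remains.

Our main result, Theorem 3.1, treats all convex operator classes at once. Under the link and sampling assumptions of Section 2,
$$\text{minimax risk}\ \asymp\ \text{risk with known }T\ +\ \text{forward risk}. \tag{1.2}$$
The forward risk is the minimax risk of estimating $Tg$ at a single known function $g$, maximized over a smoothness ball. It involves no inversion and no operator norm. The constants in (1.2) depend on the operator class only through the constant of the link condition. There are no logarithmic factors, and the degree of ill-posedness is arbitrary.

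We compute the forward risk in two applications. The first concerns operators observed in Gaussian noise. It gives a closed formula for classes defined by ellipsoidal constraints on the rows of $T$, and the rate for classes with mapping properties of any order $u\ge p$.

The second concerns measurement error on the circle with a validation sample. Suppose that the conditional characteristic function of the error decays at order $a$ and has $\nu>p+1/2$ derivatives in the true value, with $p>1/2$. Under a lower link condition, the minimax squared error is of order
$$n^{-2p/(2p+2a+1)}+m^{-p/a}+m^{-(2\nu-1)/(2\nu+2a)}.$$
As $\nu$ varies, this rate moves continuously between the two rates recalled above. A validation sample of negligible size relative to $n$ is then enough to attain the known-operator rate.

Three limitations should be stated. The samples are independent, so instrumental regression from a single sample is not covered. The link condition is imposed at the smoothness level of $\varphi$ as well as at the level of the loss. Finally, the estimators use the parameters of the classes, and we do not study adaptation.

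Section 2 states the assumptions and relates them to earlier work. Section 3 treats convex classes and the first application. Section 4 relaxes convexity and treats measurement error. The longer proofs are in the Appendix.

## 2 Structural assumptions

### 2.1 Hilbert scale

Let $B\ge I$ be self-adjoint on a real separable Hilbert space. Put $H_v=\mathcal D(B^{v/2})$ and $\|g\|_v=\|B^{v/2}g\|$, and let $\|A\|_{(v)}$ denote the norm of an operator on $H_v$.

Fix $0\le s<p$. The loss is $\|\hat\varphi-\varphi\|_s^2$, which in the Sobolev scale controls the derivatives up to order $s$. The balls $\mathcal B(t)=\{g:\|g\|_p\le t\}$ are closed and convex in $H_s$. Projections and adjoints always refer to $H_s$.

### 2.2 A priori regularity of $\varphi$

**Assumption 2.1.** *The solution belongs to a convex set $\mathcal F\subset\mathcal B(\rho)$ that is closed in $H_s$. There are $\varphi_0\in\mathcal F$, $0<\rho_0\le\rho$ and a bounded linear functional $\ell$ on $H_p$, with either $\ell=0$ or $\ell(\varphi_0)=1$, such that*
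$$\{g:\|g-\varphi_0\|_p\le\rho_0,\ \ell(g)=\ell(\varphi_0)\}\subset\mathcal F\subset\{g:\ell(g)=\ell(\varphi_0)\}.$$

The ball $\mathcal B(\rho)$ qualifies, with $\ell=0$. So does the set of probability densities in a Sobolev ball on the circle when $p>1/2$ and $\rho>1$, with $\varphi_0=1$ and $\ell(g)=\int g$.

### 2.3 Link condition

The ill-posedness is described by a known injective linear map $\Lambda$, such as $B^{-a/2}$ or $\exp(-B^{a})$. We write
$$T=\Lambda A,\qquad y=A\varphi=\Lambda^{-1}r,$$
and identify the class of operators $T$ with the class $\mathcal A$ of operators $A$. Throughout, we require $\ell(Ag)=\ell(g)$ for $g\in H_p$. This is void for the ball, and it expresses conservation of mass for densities.

**Assumption 2.2.** *There is $D>1$ such that, for $v\in\{s,p\}$, every $A\in\mathcal A$ maps $H_v$ onto $H_v$ and*
$$D^{-1}\|g\|_v\le\|Ag\|_v\le D\|g\|_v .$$

For $\Lambda=B^{-a/2}$, this says that $T$ is an isomorphism from $H_v$ onto $H_{v+a}$ at the two levels.

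### 2.4 Observations

**Assumption 2.3.** *We observe two independent samples. The first has size $n$ and parameter $r$. The second has size $m$ and parameter $T$. A sample of size $\mu>0$ with parameter $\vartheta$ has one of two forms:*

*(G) the sequence $\mathcal L(\vartheta)+\mu^{-1/2}\xi$, where $\mathcal L$ is a known affine map and $\xi$ has independent standard normal coordinates;*

*(M) $\lfloor\mu\rfloor$ independent draws from a law $Q_\vartheta$, where $\vartheta\mapsto Q_\vartheta$ is a known affine map.*

The affine maps are defined on the convex hull of the parameter set. Randomized estimators are allowed. In both cases, a sample of size $\mu$ can be split into finitely many independent samples whose sizes add up to at most $\mu$.

Form (G) includes a matrix observed with noise. Form (M) includes samples of contaminated measurements, samples of errors and validation samples.

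### 2.5 Connection with the literature

Assumption 2.2 is a condition of the type introduced by Natterer (1984), imposed at two levels as in Hoffmann and Reiß (2008). If $A$ commutes with $B$, one level implies the other. In general it is not implied by the link condition of JVV, which involves $T^*T$ only.

Previous minimax results concern particular structures.

- Known eigenfunctions are treated by Neumann (1997), Cavalier and Hengartner (2005), Johannes (2009) and Johannes and Schwarz (2013a, b). Johannes and Siebel (2026) study the multiplicative analogue.
- Delattre, Hoffmann, Picard and Vareschi (2012) treat known eigenspaces.
- Efromovich and Koltchinskii (2001) and Hoffmann and Reiß (2008) treat operators described by mapping properties. Trabs (2018) and Spokoiny (2025) give further upper bounds for noisy operators.

The closest work is that of Hoffmann and Reiß. They show that additional mapping properties of $T$ improve the rate, and obtain optimal rates up to logarithms in a restricted range of parameters. Chen and Sanz-Alonso (2026) study the estimation of a pseudo-differential operator itself. We are not aware of an earlier equivalence of the form (1.2) for general operator classes.

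| Prior information on $T$ | Contribution of the second sample | Result |
|---|---|---|
| Known eigenfunctions | $m^{-p/a}+m^{-1}$ | known; Proposition 3.3 |
| Error law with $\nu>p+\frac12$ derivatives in the true value | $m^{-p/a}+m^{-(2\nu-1)/(2\nu+2a)}$ | Proposition 4.2 |
| Smoothing of order $a$ up to level $u>p$ | $m^{-2p/(2a+1)}+m^{-2u/(2u+2a+1)}$ | Proposition 3.4 |
| Smoothing of order $a$ up to level $p$ | $m^{-2p/(2p+2a+1)}$ | known; Proposition 3.4 |

Table 1: Rates in dimension one for $s=0$, under the assumptions of the stated propositions.

Several ingredients of our proofs have precedents. A direction that works for a whole convex set of invertible operators appears in the inverse function theorem of Clarke (1976). Fresh subsamples at each iteration are used by Jain, Netrapalli and Sanghavi (2013), and growing batches by Friedlander and Schmidt (2012). Rescaling a convex model is in the spirit of Donoho and Liu (1991).

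## 3 Risk bounds for convex classes

### 3.1 Main result

The minimax risk is
$$R(n,m)=\inf_{\hat\varphi}\ \sup_{A\in\mathcal A,\ \varphi\in\mathcal F}\mathbb E\|\hat\varphi-\varphi\|_s^2 .$$
Fix any $A_0\in\mathcal A$, and let $R_0(n)$ be the same risk when $A=A_0$ is known. Define the *forward risk* by
$$\Phi(g,m)=\inf_{\hat z}\sup_{A\in\mathcal A}\mathbb E\|\hat z-Ag\|_s^2,\qquad F(m)=\sup_{g\in\mathcal B(\rho)}\Phi(g,m). \tag{3.1}$$
Here $\hat z$ is based on the second sample alone and may depend on $g$.

**Theorem 3.1.** *Let $\mathcal A$ be convex and let Assumptions 2.1–2.3 hold. There is a constant $C$, depending only on $D$, $\rho/\rho_0$ and $\rho\|\ell\|$, such that for all $n,m>0$,*
$$C^{-1}\{R_0(n)+F(m)\}\le R(n,m)\le C\{R_0(n)+F(m)\}.$$

The proof is in Appendix A.2. The lower bound turns any estimator of $\varphi$ into an estimator of $Ag$. The upper bound uses the construction below.

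**Remark 3.1.** The proof uses only that $\mathcal B(1)$ is the unit ball of a norm and is closed and bounded in $H_s$. Hence $H_p$ may be replaced by a Besov or Hölder space embedded in $H_s$, provided the assumptions hold in that norm.

### 3.2 The estimator

If we could compute the residual $v=y-Ag$ of a candidate $g$, the natural correction would be $A^{-1}v$. Convexity supplies a substitute that does not depend on $A$.

**Lemma 3.2.** *Let $\mathcal A$ be convex and satisfy Assumption 2.2. Put $\theta=(1-D^{-4})^{1/2}$. For each $v\in H_p$ there is $h(v)$ such that $\|h(v)\|_p\le\|v\|_p$ and*
$$\|v-Ah(v)\|_s\le\theta\|v\|_s\qquad\text{for all }A\in\mathcal A .$$

*Proof.* The set $S=\{h:\|h\|_s\le D\|v\|_s,\ \|h\|_p\le D\|v\|_p\}$ is convex and weakly compact in $H_s$. The function $(h,A)\mapsto\langle Ah,v\rangle_s$ is affine in each variable and weakly continuous in $h$. The minimax theorem of Fan (1953), which needs compactness on one side only, gives
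$$\max_{h\in S}\inf_{A\in\mathcal A}\langle Ah,v\rangle_s=\inf_{A\in\mathcal A}\max_{h\in S}\langle Ah,v\rangle_s\ge\|v\|_s^2 ,$$
because $A^{-1}v\in S$. Let $h^*$ be a maximizer and set $h(v)=D^{-4}h^*$. Since $\|Ah^*\|_s\le D^2\|v\|_s$,
$$\|v-Ah(v)\|_s^2\le(1-2D^{-4}+D^{-4})\|v\|_s^2 .\qquad\square$$

Let $\hat y\in\mathcal B(D\rho)$ be the estimator of $y$ obtained from the first sample in Lemma A.2. Let $L$ be a fixed integer and put $\rho_i=(1+2D)^i\rho$. A *stage of size $\mu$* starts from $g_0\in\mathcal F$ and performs, for $i=0,\dots,L-1$, the following steps:

1. On a fresh subsample of size $\mu$, compute a minimax estimator of $Ag_i$ in the sense of (3.1), and let $\hat z_i$ be its projection on $\mathcal B(D\rho_i)$.
2. Set $g_{i+1}=g_i+h(\hat y-\hat z_i)$.

The stage returns the projection of $g_L$ on $\mathcal F$. Starting from $\varphi_0$, we run $J$ stages with sizes
$$\mu_j=\frac{m}{L2^{j}},\qquad j=J,J-1,\dots,1. \tag{3.2}$$
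The last output is $\hat\varphi$. Early stages are noisy, but their errors are contracted by the later ones. This is why splitting the sample costs only a constant.

### 3.3 Application 1: Operators observed in Gaussian noise

Let $(e_j)$ be an orthonormal basis with $Be_j=\beta_j^2e_j$ and $\Lambda e_j=\lambda_je_j$, where $\lambda_j>0$. Take $\mathcal F=\mathcal B(\rho)$. We observe
$$r_k+n^{-1/2}\xi_k,\qquad \hat T_{kj}=T_{kj}+m^{-1/2}\xi_{kj},\qquad k,j\ge1,$$
with independent standard normal errors.

For lower bounds we use Assouad's lemma (Tsybakov, 2009, Section 2.7) in the following form. Suppose that laws are indexed by signs $\omega_k$, and that changing one sign gives a Kullback–Leibler divergence at most $\kappa$. Suppose that the target has orthonormal coordinates $\omega_k\delta_k$ plus known constants. Then the minimax squared error is at least $c(\kappa)\sum_k\delta_k^2$.

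We first let arbitrary numbers $\tau_{kj}\ge0$ describe how far $T$ may be from the diagonal operator $\Lambda$. Consider the class
$$\sum_j (T-\Lambda)_{kj}^2/\tau_{kj}^2\le1\quad\text{for every }k, \tag{3.3}$$
where $\tau_{kj}=0$ forces the corresponding entry of $T-\Lambda$ to vanish.

**Proposition 3.3.** *Suppose that $\sum_k\beta_k^{2v}\lambda_k^{-2}\tau_{kj}^2\le\beta_j^{2v}/4$ for all $j$ and $v\in\{s,p\}$. For the class (3.3), with absolute constants,*
$$R(n,m)\asymp R_0(n)+\rho^2\sup_j\ \beta_j^{-2p}\sum_k\frac{\beta_k^{2s}}{\lambda_k^2}\min\Big(\tau_{kj}^2,\frac1m\Big).$$

*Proof.* By the Cauchy–Schwarz inequality in each row, $\|A-I\|_{(v)}\le1/2$ for $v=s,p$. So Theorem 3.1 applies with $D=2$.

To bound $F(m)$ from above, estimate $T_{kj}$ by $\hat T_{kj}$ if $\tau_{kj}^2>1/m$, and by $\Lambda_{kj}$ otherwise. The variance plus the squared bias of the resulting estimator of $(Tg)_k$ is at most $\sum_jg_j^2\min(\tau_{kj}^2,1/m)$. Multiply by $\beta_k^{2s}\lambda_k^{-2}$ and sum over $k$.

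For the lower bound, take $g=\rho\beta_j^{-p}e_j$. Perturb only column $j$ of $\Lambda$, by the entries $\omega_k\min(\tau_{kj},m^{-1/2})$, and apply Assouad's lemma. $\square$

For these classes, the cost of the unknown operator is the cost of its worst column. The formula covers banded and triangular uncertainty, and both mild and severe ill-posedness. If $\tau_{jj}=\lambda_j/2$ and the other $\tau_{kj}$ vanish, it gives $\rho^2\sup_j\beta_j^{2(s-p)}\min\{1,(m\lambda_j^2)^{-1}\}$, the known-eigenfunction term of Johannes and Schwarz (2013b).

Next we assume only mapping properties. Let $1=\beta_1\le\beta_2\le\dots$ with $\beta_j\asymp j^{1/d}$, and let $\lambda_j=\beta_j^{-a}$ with $a>0$.

**Proposition 3.4.** *Let $u\ge p$. Let $\mathcal A$ be convex, satisfy Assumption 2.2 and be bounded in $\|\cdot\|_{(u)}$. Suppose that, for some $\epsilon_0>0$, it contains $A_0+E$ whenever $\|E\|_{(s)}\vee\|E\|_{(u)}\le\epsilon_0$. Then for $n,m\ge1$,*
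$$R(n,m)\asymp n^{-\frac{2(p-s)}{2p+2a+d}}+m^{-\frac{2(p-s)}{2a+d}}+m^{-\frac{2(u-s)}{2u+2a+d}} .$$

An example is the class $\|A-I\|_{(s)}\vee\|A-I\|_{(u)}\le1/2$, which satisfies Assumption 2.2 by interpolation.

*Proof.* By Assumption 2.2, $R_0(n)$ has the order of the risk for the diagonal operator $\Lambda$. This is the first term (Cavalier, 2008). Put
$$N_*=m^{1/(2a+d)},\qquad N_j=(m\beta_j^{2u})^{1/(2u+2a+d)},\qquad w_j=\beta_j^{2(u-p)}N_j^{2(s-u)} .$$
As a function of $\beta_j$, the quantity $w_j$ is a monomial. At $\beta_j=1$ it equals the third term of the rate, and at $\beta_j=N_*$ it equals the second.

Group the rows into blocks $2^i\le\beta_k<2^{i+1}$. In block $i$, estimate $A_{kj}$ by $\beta_k^a\hat T_{kj}$ if $\beta_j\le N_*$ and $2^i\le N_j$, and by zero otherwise. The columns with $\beta_j>N_*$ contribute at most $CN_*^{2(s-p)}\|g\|_p^2$ to the risk. For the other columns, the variance and the squared bias are bounded by constant multiples of
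$$\frac1m\sum_{\beta_j\le N_*}g_j^2N_j^{2s+2a+d}\qquad\text{and}\qquad\sum_i2^{2i(s-u)}\sum_{\beta_j\le N_*,\ N_j<2^i}\beta_j^{2u}g_j^2 .$$
The bias bound uses the boundedness of $A$ on $H_u$ in each block. Both expressions are at most $C\|g\|_p^2\max_{\beta_j\le N_*}w_j$.

For the lower bound, take $j=1$ or $\beta_j\asymp N_*$, so that $N_j\ge c\beta_j$. Let $g=\rho\beta_j^{-p}e_j$. Let $E$ vanish outside column $j$, with entries $c'\omega_kN_j^am^{-1/2}$ in the rows $N_j\le\beta_k\le C'N_j$. For a large fixed $C'$, the number of these rows is of order $N_j^d$. For $v=s,u$,
$$\|E\|_{(v)}\le Cc'm^{-1/2}N_j^{a+d/2}(N_j/\beta_j)^u=Cc' ,$$
so $A_0+E\in\mathcal A$ for small $c'$. The corresponding entries of $\Lambda E$ are at most $c'm^{-1/2}$ in modulus. Assouad's lemma gives $F(m)\ge cw_j$, and Theorem 3.1 completes the proof. $\square$

The third term is of the form found by Hoffmann and Reiß (2008). The second shows where the benefit of further mapping properties ends. When $2(p-s)<2a+d$, it dominates for all large $u$.

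## 4 Risk bounds without convexity

### 4.1 Classes with a pilot estimator

A natural class often combines a convex structural constraint with a lower link condition, which is not convex. Let $\mathcal C$ be a convex class, bounded in $\|\cdot\|_{(s)}$ and $\|\cdot\|_{(p)}$. Let $A_0\in\mathcal C$ be invertible on $H_s$ and $H_p$. For $0<c_0<1/\|A_0^{-1}\|_{(s)}$, put
$$\mathcal A=\{A\in\mathcal C:\ \|Ag\|_s\ge c_0\|g\|_s\text{ for all }g\in H_s\}. \tag{4.1}$$
Write $F_{\mathcal C}$ for the forward risk over $\mathcal C$. A bounded and moderately accurate pilot estimator can then take the place of Lemma 3.2.

**Theorem 4.1.** *Let Assumptions 2.1 and 2.3 hold, the latter on $\mathcal C$, and let $\mathcal A$ be given by (4.1).*

*(i) We have $R(n,m)\ge c\{R_0(n)+F_{\mathcal C}(m)\}$.*

*(ii) Let $\psi$ be nonincreasing, with $\psi(\mu)\le K\psi(2\mu)$ for all $\mu>0$ and some $K\ge1$. Suppose that a second sample of any size $\mu$ provides estimators $\hat z(g)$ and $\tilde A$ such that $\|\tilde A\|_{(s)}\le D_1$ and, for all $A\in\mathcal A$, $g\in\mathcal F$ and $h\in\mathcal B(2\rho)$,*
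$$\mathbb E\|\hat z(g)-Ag\|_s^2\le\psi(\mu),\qquad \mathbb E\|(\tilde A-A)h\|_s^2\le\tfrac14c_0^2\|h\|_s^2+\psi(\mu). \tag{4.2}$$
*Then $R(n,m)\le C\{R_0(n)+\psi(m)\}$. The estimator uses the second sample only through $\hat z$ and $\tilde A$.*

*The constants do not depend on $n$ or $m$.*

In particular, (1.2) holds whenever (4.2) holds with $\psi$ a multiple of $F_{\mathcal C}$. The estimator is a projected Landweber iteration with a fresh subsample at every step; see Appendix A.3.

### 4.2 Application 2: Nonclassical measurement error with a validation sample

We work on the circle $\mathbb R/\mathbb Z$. Put $e_k(x)=e^{2\pi ikx}$, $\langle k\rangle=1+|k|$ and $\|g\|_v^2=\sum_k\langle k\rangle^{2v}|g_k|^2$.

A latent variable $X$ has density $\varphi$, and we observe $n$ copies of $Y=X+\varepsilon$. The law of $\varepsilon$ may depend on $X$. This is a form of nonclassical error (see Chen, Hong and Nekipelov, 2011). A validation study provides $m$ pairs $(X_i',Y_i')$ generated by the same error mechanism. Its design density $q$ satisfies $q_0\le q\le1/q_0$ for some $q_0>0$ and need not be related to $\varphi$.

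Define
$$\sigma_k(x)=\mathbb E[e_{-k}(\varepsilon)\mid X=x],\qquad (Tg)_k=\int\sigma_k(x)e_{-k}(x)g(x)\,dx .$$
Then $Y$ has density $T\varphi$. The error is classical exactly when each $\sigma_k$ is constant. We assume instead that
$$\|\sigma_k\|_\nu\le M\langle k\rangle^{-a}\ \text{ for all }k,\qquad\|Tg\|_{s+a}\ge c_0\|g\|_s\ \text{ for all }g\in H_s. \tag{4.3}$$

For example, let $\varepsilon=\varsigma(X)\eta$ with an independent standard Laplace variable $\eta$. Then $\sigma_k=(1+4\pi^2k^2\varsigma^2)^{-1}$. Condition (4.3) holds with $a=2$ and suitable $M$ and $c_0$ if $\varsigma$ is smooth and close enough to a positive constant in $C^{\lceil\nu\rceil}$.

**Proposition 4.2.** *Let $a>0$, $p>1/2$, $0\le s<p<\nu-1/2$, $\rho>1$, $M\ge1$ and $0<c_0<1/2$. Over all densities $\varphi\in\mathcal B(\rho)$ and all error mechanisms satisfying (4.3), for $n,m\ge1$,*
$$R(n,m)\asymp n^{-\frac{2(p-s)}{2p+2a+1}}+m^{-\frac{p-s}{a}}+m^{-\frac{2\nu-2s-1}{2\nu+2a}} .$$
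*The lower bound holds for each known $q$. The upper bound is attained by an estimator that uses $q$ only through $q_0$.*

The proof is in Appendix A.4. Both exponents of $m$ exceed the exponent of $n$. Hence the known-operator rate is attained with $m=n^\gamma$ for some $\gamma<1$, whereas Proposition 3.4 with $u=p$ requires $m$ of order $n$.

For $s=0$ and $p<a$, the rate is the same as under classical error, for all $n$ and $m$, if and only if
$$\nu\ge\frac{a(2p+1)}{2(a-p)} .$$
For instance, let $a=2$, $p=1$ and $\nu\ge3$. The rate $n^{-2/7}$ is then attainable exactly when $m$ is at least of order $n^{4/7}$.

## A Technical appendix

Write $[x]=(\mathbb E\|x\|_s^2)^{1/2}$. We argue as though minimax estimators exist and as though choices indexed by a vector are measurable. To justify this, use nearly minimax estimators and round each vector to a countable $H_s$-dense subset of the relevant ball. Each construction has finitely many steps, so the total additional error is arbitrarily small.

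### A.1 Preliminary lemmas

A sample with parameter $\vartheta$ can be *diluted* into a sample of the same size with parameter $\vartheta_0+t(\vartheta-\vartheta_0)$, for any known $\vartheta_0$ and $0<t\le1$.

- In case (G), replace the observation $X$ by $(1-t)\mathcal L(\vartheta_0)+tX+\{(1-t^2)/\mu\}^{1/2}\xi'$, with independent noise $\xi'$.
- In case (M), replace each draw independently, with probability $1-t$, by a draw from $Q_{\vartheta_0}$.

For a convex class $\mathcal A$, put $\mathcal A_t=A_0+t(\mathcal A-A_0)\subset\mathcal A$. Let $\Phi_t$ and $F_t$ be its forward risks.

**Lemma A.1.** *Let $\mathcal A$ be convex and bounded on $H_s$. Then:*

*(i) $g\mapsto\Phi(g,\mu)^{1/2}$ is a seminorm;*

*(ii) $\Phi_t(g,\mu)\ge t^2\Phi(g,\mu)$;*

*(iii) $\Phi(g,\mu)\le K\Phi(g,2\mu)$ for all $\mu>0$, with an absolute constant $K\ge1$.*

*Proof.* For (i), rescale and add estimators, and use Minkowski's inequality.

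For (ii), dilute the sample towards $A_0$. If $\hat z$ estimates $\{A_0+t(A-A_0)\}g$, then
$$A_0g+t^{-1}(\hat z-A_0g) \tag{A.1}$$
estimates $Ag$, with an error $t^{-1}$ times as large.

For (iii) in case (G), take $t=2^{-1/2}$ and add no noise in the dilution. This yields a sample of size $2\mu$ from a member of $\mathcal A_t\subset\mathcal A$. So (A.1) gives the claim with $K=2$.

In case (M), let $k=\lfloor\mu\rfloor$, so that $\lfloor2\mu\rfloor\le2k+1$. Let $\Delta$ be the diameter of $\{Ag:A\in\mathcal A\}$ in $H_s$. Simulate $2k+1$ diluted draws with $t=1/8$, using a new genuine draw whenever one is needed. More than $k$ are needed with probability at most $\binom{2k+1}{k+1}8^{-k-1}\le2^{-k}$. In that event return $A_0g$, and otherwise use (A.1). This gives
$$\Phi(g,k)\le64\,\Phi(g,2k+1)+2^{-k}\Delta^2 .$$
For $A,A'\in\mathcal A$, the laws of $2k+1$ draws under $A$ and under $A+(A'-A)/(4k+2)$ are within total variation distance $1/2$. The two-point bound therefore gives
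$$\Phi(g,2k+1)\ge\frac{\Delta^2}{8(4k+2)^2}.$$
Since $2^{-k}(4k+2)^2$ is bounded and $\Phi(g,2k+1)\le\Phi(g,2\mu)$, the claim follows. $\square$

**Lemma A.2.** *Let Assumptions 2.1 and 2.3 hold. Suppose that $\|A\|_{(v)}\le D$ for all $A\in\mathcal A$ and that $\|A_0^{-1}\|_{(v)}\le D$, for $v=s,p$. There is an estimator $\hat y\in\mathcal B(D\rho)$, based on the first sample, such that $[\hat y-y]^2\le CR_0(n)$ uniformly in $A$ and $\varphi$.*

*Proof.* Let $t=\rho_0/\{(1+D^2)\rho\}$ and $\varphi_t=\varphi_0+t(A_0^{-1}y-\varphi_0)$. Then $\|\varphi_t-\varphi_0\|_p\le\rho_0$ and $\ell(\varphi_t)=\ell(\varphi_0)$, so $\varphi_t\in\mathcal F$.

Diluting the first sample towards $\Lambda A_0\varphi_0$ gives a sample with parameter $\Lambda A_0\varphi_t$. Let $\hat\varphi_t$ be the minimax estimator for the known operator $A_0$, applied to this sample. Then $A_0\{\varphi_0+t^{-1}(\hat\varphi_t-\varphi_0)\}$ estimates $y$ with risk at most $D^2t^{-2}R_0(n)$. Projection on $\mathcal B(D\rho)$, which contains $y$, does not increase the error. $\square$

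**Lemma A.3.** *Let $\psi$ be nonincreasing, with $\psi(\mu)\le K\psi(2\mu)$ and $K\ge1$. Suppose that a stage uses $L$ fresh subsamples of size $\mu$ and turns any $g\in\mathcal F$ computed from earlier data into $g^+\in\mathcal F$, with*
$$[g^+-\varphi]\le\frac{[g-\varphi]}{2\sqrt K}+C\{[\hat y-y]+\psi(\mu)^{1/2}\}. \tag{A.2}$$
*Then the scheme (3.2) satisfies*
$$[\hat\varphi-\varphi]\le2^{1-J}\rho+C'\{[\hat y-y]+\psi(m)^{1/2}\},$$
*where $C'$ depends only on $C$, $K$ and $L$.*

*Proof.* The sizes satisfy $\sum_jL\mu_j\le m$, so the subsamples are available. Moreover, $\psi(\mu_j)\le K^{j+\lceil\log_2L\rceil}\psi(m)$. When (A.2) is iterated, the error introduced at stage $j$ is multiplied by $(2\sqrt K)^{1-j}$. The resulting series is geometric. The initial error is at most $2\rho$ and is multiplied by at most $2^{-J}$. $\square$

### A.2 Proof of Theorem 3.1

*Upper bound.* Consider one stage of Section 3.2. Put $v_i=y-Ag_i$ and $\hat v_i=\hat y-\hat z_i$.

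If $\|g_i\|_p\le\rho_i$, then $\|\hat v_i\|_p\le2D\rho_i$, and Lemma 3.2 gives $\|g_{i+1}\|_p\le\rho_{i+1}$. Hence $\|g_i\|_p\le\rho_i$ for all $i$. In particular $Ag_i\in\mathcal B(D\rho_i)$, so the projection defining $\hat z_i$ does not increase the error. The subsample used at step $i$ is independent of $g_i$. Conditioning on $g_i$ and using Lemma A.1(i),
$$[\hat v_i-v_i]\le[\hat y-y]+(1+2D)^iF(\mu)^{1/2}.$$

Since $v_{i+1}=\{\hat v_i-Ah(\hat v_i)\}+(v_i-\hat v_i)$, Lemma 3.2 gives
$$\|v_{i+1}\|_s\le\theta\|v_i\|_s+2\|\hat v_i-v_i\|_s .$$
Using Assumption 2.2 at the beginning and at the end of the stage,
$$[g_L-\varphi]\le D^2\theta^L[g_0-\varphi]+2D\sum_{i<L}[\hat v_i-v_i].$$
Projection on $\mathcal F$ does not increase the left side.

Choose $L$ so that $D^2\theta^L\le1/(2\sqrt K)$, with $K$ from Lemma A.1(iii). Then (A.2) holds with $\psi=F$. Apply Lemmas A.2 and A.3, and let $J\to\infty$.

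*Lower bound.* When $A=A_0$ is known, the second sample can be simulated. Hence $R(n,m)\ge R_0(n)$. It remains to bound $F(m)$ by a multiple of $R(n,m)$.

Let $\mathcal F_0=\{g:\|g-\varphi_0\|_p\le\rho_0/2,\ \ell(g)=\ell(\varphi_0)\}$. Every $g\in\mathcal B(\rho)$ can be written as $\ell(g)\varphi_0+g'$, where $\ell(g')=0$ and $\|g'\|_p\le\rho(1+\rho\|\ell\|)$. Such a $g'$ is a bounded multiple of a difference of two elements of $\mathcal F_0$. By Lemma A.1(i),
$$F_t(\mu)^{1/2}\le C_0\sup_{g\in\mathcal F_0}\Phi_t(g,\mu)^{1/2}, \tag{A.3}$$
where $C_0$ depends only on $\rho/\rho_0$ and $\rho\|\ell\|$.

Fix $g\in\mathcal F_0$ and $t\le\rho_0/(4D^2\rho)$. For $A\in\mathcal A_t$, define $\varphi_A=A^{-1}A_0g$. Then $\ell(\varphi_A)=\ell(g)$ and
$$\|\varphi_A-g\|_p=\|A^{-1}(A_0-A)g\|_p\le2D^2t\rho\le\rho_0/2 .$$
Thus $\varphi_A\in\mathcal F$. The right-hand side $A\varphi_A=A_0g$ is known, so the first sample of the inverse problem $(A,\varphi_A)$ can be simulated.

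We now estimate $Ag$ from a second sample of size $2m$. Apply the minimax estimator for the inverse problem to the simulated data and one half of this sample. Project the result on $g+\mathcal B(2D^2t\rho)$, which contains $\varphi_A$. This gives $\hat\varphi$ with $[\hat\varphi-\varphi_A]^2\le R(n,m)$. We have the identity
$$Ag=A_0g+A(\hat\varphi-\varphi_A)+A(g-\hat\varphi).$$
The first term is known. The second has root mean square at most $DR(n,m)^{1/2}$, and we estimate it by zero. The third is the image of a known vector in $\mathcal B(2D^2t\rho)$. The other half of the sample estimates it with root mean square error at most $2D^2tF_t(m)^{1/2}$.

By (A.3) and Lemma A.1(iii), applied to $\mathcal A_t$,
$$F_t(m)^{1/2}\le\sqrt K\,F_t(2m)^{1/2}\le C_0\sqrt K\,\{DR(n,m)^{1/2}+2D^2tF_t(m)^{1/2}\}.$$
The quantity $F_t(m)$ is finite, and neither $C_0$ nor $K$ depends on $t$. Choose $t$ so small that also $2C_0\sqrt KD^2t\le1/2$. The last term can then be absorbed on the left, and Lemma A.1(ii) gives
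$$t^2F(m)\le F_t(m)\le4C_0^2KD^2R(n,m).\qquad\square$$

### A.3 Proof of Theorem 4.1

(i) For a small fixed $t$, a Neumann series shows that the convex class $\mathcal C_t=A_0+t(\mathcal C-A_0)$ satisfies Assumption 2.2 and is contained in $\mathcal A$. Apply Theorem 3.1 to $\mathcal C_t$ and Lemma A.1(ii) to $\mathcal C$.

(ii) We may assume $D_1\ge c_0$. Put $\eta=1/(2D_1^2)$ and take $\hat y$ from Lemma A.2. Given $g\in\mathcal F$ and a fresh subsample of size $\mu$, let $g^+$ be the projection on $\mathcal F$ of
$$g+\eta\tilde A^*\{\hat y-\hat z(g)\}.$$
With $h=g-\varphi\in\mathcal B(2\rho)$,
$$\|g^+-\varphi\|_s\le\|h-\eta\tilde A^*Ah\|_s+\eta D_1\{\|\hat y-y\|_s+\|\hat z(g)-Ag\|_s\}.$$
Since $2\langle\tilde Ah,Ah\rangle_s\ge\|Ah\|_s^2-\|(\tilde A-A)h\|_s^2$ and $\eta D_1^2=1/2$,
$$\|h-\eta\tilde A^*Ah\|_s^2\le\|h\|_s^2-\frac\eta2\|Ah\|_s^2+\eta\|(\tilde A-A)h\|_s^2 .$$
By (4.1) and (4.2), the conditional expectation of the right side given $g$ is at most $(1-\eta c_0^2/4)\|h\|_s^2+\eta\psi(\mu)$. Therefore
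$$[g^+-\varphi]\le(1-\eta c_0^2/4)^{1/2}[g-\varphi]+C\{[\hat y-y]+\psi(\mu)^{1/2}\}.$$
A fixed number $L$ of these steps forms a stage satisfying (A.2). Lemmas A.2 and A.3 complete the proof. $\square$

### A.4 Proof of Proposition 4.2

*Step 1: The class.* Let $\Lambda e_k=\langle k\rangle^{-a}e_k$, and let $\mathcal C$ be the convex class defined by the first condition in (4.3). For fixed $q$, both samples have form (M), and $\int Ag=\int g$.

The entry $A_{kj}$ is $\langle k\rangle^a$ times the Fourier coefficient of $\sigma_k$ at $k-j$. Hence $\sum_j\langle k-j\rangle^{2\nu}|A_{kj}|^2\le M^2$. The Cauchy–Schwarz inequality and $\langle k\rangle\le\langle j\rangle\langle k-j\rangle$ give
$$\|Ag\|_v^2\le M^2\Big(\sum_l\langle l\rangle^{2v-2\nu}\Big)\|g\|_v^2,\qquad0\le v\le p. \tag{A.4}$$
If only certain diagonals $k-j=l$ are retained, the same bound holds with the sum restricted to those $l$.

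An even sequence that is convex for $k\ge0$ and tends to zero is the Fourier sequence of a nonnegative integrable function (Katznelson, 2004, Section I.4). So there is a density $f_0\ge1/2$ with Fourier coefficients $\frac12\langle k\rangle^{-a}$ for $k\ne0$. Let $A_0$ correspond to classical error with density $f_0$. It is diagonal, with entries $1$ and $1/2$. Thus (4.3) defines a class of the form (4.1).

The risk $R_0(n)$ is that of circular deconvolution with known error law, which has order $n^{-2(p-s)/(2p+2a+1)}$ (see Johannes and Schwarz, 2013a).

For integer $m\ge1$, put
$$U=m^{1/(2a+2\nu)},\qquad V=m^{1/(2a)},\qquad\bar\psi(m)=V^{2s-2p}+U^{2s+1-2\nu}.$$
We show that $F_{\mathcal C}(m)\ge c\bar\psi(m)$ and that (4.2) holds with a multiple of $\bar\psi$.

*Step 2: Lower bound on the forward risk.* Let $N=\lceil V\rceil$. Compare $f_0$ with the classical error density $f_0+\frac14\langle N\rangle^{-a}\cos(2\pi N\cdot)$, whose operator $A$ also lies in $\mathcal C$. The Kullback–Leibler divergence between the two validation samples is at most $Cm\langle N\rangle^{-2a}\le C$. For $g=\sqrt2\rho\langle N\rangle^{-p}\cos(2\pi N\cdot)$ we have $(A-A_0)g=g/8$. The two-point bound gives $F_{\mathcal C}(m)\ge cV^{2s-2p}$.

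Next let $N=\lceil U\rceil$ and $\tau=cN^{-a-\nu}$. Give $Y'$, conditionally on $X'=x$, the density
$$f_0(\cdot-x)+2\tau\sum_{N<k\le2N}\omega_k\cos(2\pi k\,\cdot),\qquad\omega_k=\pm1 .$$
For small $c$ this density is at least $1/4$, because $a+\nu>1$. For $N<k\le2N$ we have $\sigma_k=\frac12\langle k\rangle^{-a}+\tau\omega_ke_k$, so the operator lies in $\mathcal C$ for small $c$. Changing one sign gives a divergence at most $Cm\tau^2\le C$. For $g=1$ we have $(Ag)_k=\langle k\rangle^a\tau\omega_k$ at these frequencies. Assouad's lemma gives
$$F_{\mathcal C}(m)\ge cN^{1+2s+2a}\tau^2\ge c'U^{2s+1-2\nu}.$$

*Step 3: A forward estimator.* Put $N_k=(m\langle k\rangle^{-2a})^{1/(2\nu)}$. Let $\Omega$ be the event that the empirical Gram matrix of the regressors $\{e_l(X_i'):\langle l\rangle\le N_0\}$ has all eigenvalues at least $q_0/2$. Its expectation has all eigenvalues at least $q_0$. Hoeffding's inequality, applied to the entries, gives
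$$\mathbb P(\Omega^c)\le CN_0^2\exp(-cm/N_0^2)\le C/m,$$
since $\nu>1$.

On $\Omega$, let $\hat\sigma_k$ be the least squares fit of $e_{-k}(Y_i'-X_i')$ on $\{e_l(X_i'):\langle l\rangle\le N_k\}$. Set $\hat\sigma_k=0$ if $N_k<1$ or if $\Omega$ fails. Define $\hat A$ from the $\hat\sigma_k$ in the same way as $A$ is defined from the $\sigma_k$.

Let $\sigma_k^>$ be the part of $\sigma_k$ with frequencies $\langle l\rangle>N_k$. On $\Omega$, the error $\hat\sigma_k-\sigma_k$ is the sum of three terms.

- The first is the fit of the regression errors. Given the design, its coefficients are centred, with covariance at most $2(q_0m)^{-1}I$.
- The second is the fit of $\sigma_k^>$. Its squared $L^2$ norm is at most $2/q_0$ times the squared empirical norm of $\sigma_k^>$. The expectation of this bound is at most $C\langle k\rangle^{-2a}N_k^{-2\nu}=C/m$.
- The third is $-\sigma_k^>$, whose $H_\nu$ norm is at most $M\langle k\rangle^{-a}$.

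The first two terms have frequencies $\langle l\rangle\le N_k$ only. Using the Cauchy–Schwarz inequality for the last two,
$$\mathbb E\,\mathbb 1_\Omega|(\hat Ag-Ag)_k|^2\le C\sum_j|g_j|^2\min\{\langle k\rangle^{2a}/m,\ \langle k-j\rangle^{-2\nu}\}. \tag{A.5}$$

We claim that, for every $j$,
$$\langle j\rangle^{-2p}\sum_k\langle k\rangle^{2s}\min\{\langle k\rangle^{2a}/m,\ \langle k-j\rangle^{-2\nu}\}\le C\bar\psi(m). \tag{A.6}$$
Write $x=\langle j\rangle$. If $\langle k\rangle>2x$, then $\langle k-j\rangle\ge\langle k\rangle/2$. Splitting the sum at $\langle k\rangle=U$ shows that these terms contribute at most $CU^{2s+1-2\nu}$. The remaining terms contribute at most
$$Cx^{2s-2p}\sum_{|l|\le3x}\min\{x^{2a}/m,\ \langle l\rangle^{-2\nu}\}.$$
There are three cases.

- If $x\le U$, this is at most $Cx^{2s+2a+1}/m\le CU^{2s+1-2\nu}$.
- If $x\ge V$, it is at most $CV^{2s-2p}$.
- If $U\le x\le V$, it is at most $Cx^{2s-2p}(x^{2a}/m)^{1-1/(2\nu)}$. This monomial is bounded by $C\bar\psi(m)$ at both endpoints.

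This proves (A.6). The event $\Omega^c$ adds at most $C\|g\|_p^2/m\le C\bar\psi(m)\|g\|_p^2$, by (A.4). Therefore
$$\mathbb E\|\hat Ag-Ag\|_s^2\le C\bar\psi(m)\|g\|_p^2 ,$$
and we take $\hat z(g)=\hat Ag$.

*Step 4: A pilot.* Fix an integer $b$ and a number $\gamma>0$. For $|k-j|\le b$ and $\langle k\rangle\le\gamma V$, let $\tilde A_{kj}$ be the projection of $\hat A_{kj}$ on the complex disc of radius $M$. Set the other entries to zero. Then $\|\tilde A\|_{(s)}\le M(2b+1)(1+b)^s$.

Decompose $(\tilde A-A)h$ on $\Omega$ into three parts.

- By (A.4), the entries with $|k-j|>b$ contribute at most $M^2\sum_{|l|>b}\langle l\rangle^{2s-2\nu}\|h\|_s^2$ to the squared norm.
- For each retained entry, (A.5) and $|A_{kj}|\le M$ give $\mathbb E\,\mathbb 1_\Omega|\tilde A_{kj}-A_{kj}|^2\le C\gamma^{2a}$. These entries contribute at most $C_b\gamma^{2a}\|h\|_s^2$ in expectation.
- By (A.4) with $v=p$, the remaining rows of the band contribute at most $C(\gamma V)^{2s-2p}\|h\|_p^2$.

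The event $\Omega^c$ adds at most $C\|h\|_p^2/m$. Choose $b$ large and then $\gamma$ small. The second inequality in (4.2) then holds with a multiple of $\bar\psi$.

For subsamples of size less than one, take both estimators equal to zero. Thus (4.2) holds for all $\mu>0$ with $\psi(\mu)=C\bar\psi(\lfloor\mu\rfloor\vee1)$, which satisfies the doubling condition. The estimators and the constants depend on $q$ only through $q_0$. Theorem 4.1 now gives both bounds. $\square$
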